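\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\len}{\mathit{len}}
\newcommand{\tend}{{\triangleleft}}

\begin{document}

\title{A Short Proof of Undecidability for $\forall\exists$ Sentences\\
over Positive Word Equations on Two or More Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fix a finite alphabet with at least two letters. Validity is undecidable
for $\forall\exists$ sentences built by conjunction and disjunction from
word equations with constants. This theorem goes back to Marchenkov, and
it is the main undecidability result of Ganesh, Minnes, Solar-Lezama and
Rinard. We derive it directly from the halting problem for Turing
machines, using one kind of clause and a two-paragraph verification. The
idea is to write every configuration twice, with two alternating
separators. A string that follows both separators can contain neither,
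and so the formula needs no test of well-formedness.

Starting from the halting problem for tag systems, the same idea proves
the two refinements stated by Ganesh et al. First, the problem stays
undecidable if no variable occurs more than twice. Second, it stays
undecidable if there is one universal variable and its length bounds the
lengths of all the existential ones.
\end{abstract}

\section{Introduction}

The first-order theory of word equations over two or more letters is
undecidable, as Quine showed~\cite{quine}, while Makanin's algorithm
decides whether a word equation has a solution~\cite{makanin}.
Marchenkov~\cite{marchenkov} and Durnev~\cite{durnev} proved that one
quantifier alternation is enough for undecidability, even without
negation.

Motivated by string solvers for program analysis, Ganesh, Minnes,
Solar-Lezama and Rinard~\cite{gmsr} returned to this theorem with the aim
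of simplifying its proof. They encode runs of a two-counter machine in
unary, and list the ways in which a string can fail to be an accepting
run: a wrong beginning, a wrong end, a wrong format, or a wrong
transition. Negations must then be removed from the resulting formula.

\medskip
\noindent{\bf Problem Statement:} How much of this construction does the
theorem need? We look for a reduction that uses no counters, has no case
analysis of malformed strings, and is positive from the start.

\subsection*{Summary of Contributions:}

All statements hold over each fixed finite alphabet with at least two
letters, with constants allowed in equations.

\begin{enumerate}
\item We prove that validity of positive $\forall\exists$ sentences is
  undecidable \cite[Theorem~1]{gmsr}. The only outside fact used is that
  the halting problem for Turing machines is undecidable. Our sentence has
  the same quantifier prefix as the one in~\cite{gmsr}, and a single kind
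  of clause replaces the four kinds used there.
  (Section~\ref{sec:main})

\item Using the halting problem for tag systems, we prove undecidability
  when each variable occurs at most twice. This is
  \cite[Theorem~2]{gmsr}, where the required conversion of the formula is
  asserted but not given. The version with bounded existential
  quantifiers \cite[Corollary~3]{gmsr} follows from the same
  construction. (Section~\ref{sec:two})
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and proves the one lemma that the
two reductions share. The proof of the main theorem is complete at the end
of Section~\ref{sec:main}. Section~\ref{sec:two} treats the refinements,
and Section~\ref{sec:related} compares our proofs with earlier ones. We do
not treat the conditional decidability results of~\cite{gmsr}, which are
independent of its undecidability theorem.

\section{Preliminaries}
\label{sec:prelim}

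\subsection{Syntax and Semantics}

Let $\Sigma$ be a finite alphabet containing distinct letters $a$ and $b$.
Variables are written as capitals and range over $\Sigma^*$. The empty
string is $\epsilon$, and $\len(x)$ is the number of letters in $x$. A
\emph{term} is a concatenation of variables and constant strings. An
\emph{instance} of a term is a string obtained by giving values to its
variables; we use the same name for a variable and its value.

A \emph{word equation} equates two terms. A \emph{positive
$\forall\exists$ sentence} has the form
$\forall\bar S\,\exists\bar X\,\theta$, where $\theta$ is built from word
equations in $\bar S,\bar X$ by $\wedge$ and $\vee$. It is \emph{valid} if
it is true in $\Sigma^*$. Occurrences of variables are counted in
$\theta$.

\subsection{Symbols and Markers}

A machine may need more characters than $\Sigma$ has. We represent its
characters by distinct strings $ba^ib$ with $i\ge1$, called
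\emph{symbols}. A \emph{text} is a finite or infinite concatenation of
symbols. The maximal runs of $a$'s in a text are the interiors of its
symbols, so a symbol occurs in a text only where it was put. In
particular, whatever lies between two occurrences of symbols in a text is
again a text. Inside a text we may therefore treat symbols as single
letters.

We reserve three symbols that no machine uses: the two \emph{markers} $\#$
and $\$$, and an end symbol $\bot$.

\begin{lemma}\label{lem:marker}
Suppose that the markers of a text alternate between $\#$ and $\$$, and
that a text $x$ occurs in it twice. If the nearest marker on the left is
$\#$ for one occurrence and $\$$ for the other, then $x$ contains no
marker. The same holds with ``right'' in place of ``left''.
\end{lemma}

\begin{proof}
The first marker in $x$ would have to be $\$$ by one occurrence and $\#$
by the other. For ``right'', consider the last marker in $x$.\qed
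\end{proof}

\begin{example}
Let $p,q$ be symbols other than markers. In the text
$\#p\,\$p\,\#q\,\$q$, the term $\#X\$$ matches with $X=p$, with $X=q$, and
also with the unintended value $X=p\,\$p\,\#q$. The term $\#X\$X$ matches
only with $X=p$ and $X=q$.
\end{example}

\section{The Undecidability Theorem}
\label{sec:main}

\subsection{Proof Idea}

The obstacle in any such reduction is that a variable meant to stand for
one configuration may stretch across several, and then report an error in
a correct computation. We write each configuration twice, so that
Lemma~\ref{lem:marker} rules this out.

Our sentence says that every candidate history contains a configuration
which has a successor but is not followed by it. If the machine halts, its
true history is a counterexample. If it runs forever, each candidate must
depart from the true history somewhere, and the first departure is the
required error. We never need to know what the candidate looks like after
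that point.

\subsection{Recalling Turing Machines}

Let $M$ be a deterministic Turing machine with one tape, infinite to the
right. A \emph{configuration} is a text $x\,q\,y\,\tend$, where $q$ is the
state, $xy$ is the part of the tape in use, the head is just after $q$,
and $\tend$ is a further symbol. The program is a finite set of
\emph{rules} $\ell\to r$:
\[
  qe\to e'q', \qquad\quad fqe\to q'fe', \qquad\quad
  q\,\tend\to q\,\square\,\tend .
\]
The first form is a move to the right. The second is a move to the left,
with one rule for each tape symbol $f$. The third adds a blank cell. If a
configuration equals $x\ell y$ for a rule $\ell\to r$, its
\emph{successor} is $xry$. A configuration contains just one state and $M$
is deterministic, so there is at most one successor.

The \emph{run} $w_0,w_1,\ldots$ from a configuration $w_0$ is obtained by
taking successors for as long as possible, and $M$ \emph{halts} if the run
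is finite. Given $M$ and $w_0$, it is undecidable whether $M$
halts~\cite{hmu}.

\subsection{The Computation History as a String}

For a string or term $x$, abbreviate $\#x\,\$x$ by $[x]$. The
\emph{history} of the run is the text
\[
  H=[w_0]\,[w_1]\,[w_2]\cdots .
\]
It is finite exactly when $M$ halts. Its markers alternate, and it does
not contain $\bot$.

\subsection{The Undecidability Theorem}

\begin{theorem}\label{thm:main}
For every finite alphabet $\Sigma$ with at least two letters, validity of
positive $\forall\exists$ sentences is undecidable.
\end{theorem}

\begin{proof}
From $M$ and $w_0$ we compute the sentence
\[
  \forall S\ \exists U,X,Y,P,Q,R\
  \bigvee_{\substack{\ell\to r\\ c\ne d}}
  \Bigl(\,[w_0]\,S\bot=U\,[X\ell Y]\,PdQ\ \wedge\ [XrY]=PcR\,\Bigr),
\]
where $\ell\to r$ ranges over the rules and $c,d$ over distinct letters of
$\Sigma$. We show that it is valid if and only if $M$ does not halt.

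\smallskip
Suppose that $M$ does not halt, and let $S$ be any string. The string
$[w_0]S\bot$ contains $\bot$, so it is not a prefix of the infinite text
$H$. At the first position where they differ, let $H$ have the letter $c$
and let $[w_0]S\bot$ have the letter $d$. This position lies in some block
$[w_{i+1}]$ of $H$ with $i\ge0$. Thus, for suitable $P,Q,R$,
\[
  [w_0]\,S\bot=[w_0]\cdots[w_i]\,PdQ
  \qquad\text{and}\qquad [w_{i+1}]=PcR .
\]
Write $w_i=X\ell Y$ and $w_{i+1}=XrY$ for a rule $\ell\to r$, and put
$U=[w_0]\cdots[w_{i-1}]$. These values satisfy a disjunct.

\smallskip
Suppose that $M$ halts. Choose $S$ with $[w_0]S=H$, and assume that some
disjunct is satisfied. Then $H\bot=U\,[X\ell Y]\,PdQ$. Here $X\ell Y$
follows both $\#$ and $\$$, so by Lemma~\ref{lem:marker} it contains no
marker. Its first copy therefore fills the space between a $\#$ and the
next $\$$, and this occurrence of $[X\ell Y]$ is a block $[w_i]$ of $H$.
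Since $w_i=X\ell Y$ has the successor $XrY$, the block is followed by
$[XrY]=PcR$. But it is also followed by $PdQ$, and $c\ne d$. This is a
contradiction, so the sentence is not valid.\qed
\end{proof}

\section{Two Occurrences of Each Variable}
\label{sec:two}

\subsection{Proof Idea}

Renaming variables does not by itself lower the number of occurrences,
because an equation $X=X'$ spends one occurrence of each name. We switch
instead to a machine that changes only the two ends of its configuration.
Consecutive configurations are then almost copies of each other, and
Lemma~\ref{lem:marker} applies without writing anything twice. Each symbol
of the history can be predicted by a term in which no variable occurs more
than twice.

\subsection{Recalling Tag Systems}

A \emph{tag system} has a finite set $A$ of symbols and a nonempty set of
rules $u\to v$, where $u\in A^2$, $v\in A^*$, and there is at most one
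rule for each $u$. The successor of $ux$ is $xv$. A word that does not
begin with the left side of a rule has no successor. Runs and halting are
defined as before. It is undecidable whether a given tag system halts on a
given word $w_0\in A^*$. This is Minsky's theorem~\cite{minsky}, in the
form due to Cocke and Minsky~\cite{cocke}. (In their systems $v$ depends
only on the first symbol of $u$, which we do not need.)

\subsection{The Computation History as a String}

Let $s_i$ be $\#$ for even $i$ and $\$$ for odd $i$. The history of the
run $w_0,w_1,\ldots$ is now
\[
  H=s_0\,w_0\,s_1\,w_1\,s_2\cdots,
\]
ending with $w_n\,s_{n+1}$ if the run ends with $w_n$. We choose $\bot$
longer than all the other symbols in use. Let $F\subseteq A^*$ be the
finite set of all suffixes of $w_0$ and of right sides of rules, including
$\epsilon$.

A \emph{prediction} $\pi\Rightarrow e$ is a pair of a term $\pi$ and a
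symbol $e$ of one of the following two forms. Here $u\to v$ is a rule,
$\{s,t\}=\{\#,\$\}$, and $y\in A^*$.
\begin{align}
  Y\;s\;uXeYz\;t\;X &\ \Rightarrow\ e
    &&\text{where $e\in A$ and $z\in F$,} \label{eq:copy}\\
  s\;uX\;t\;Xy &\ \Rightarrow\ e
    &&\text{where $ye$ is a prefix of $vs$.} \label{eq:append}
\end{align}
There are finitely many predictions. Form~\eqref{eq:copy} predicts a
copied symbol, and form~\eqref{eq:append} predicts an appended symbol or
the next marker.

\begin{lemma}\label{lem:sound}
If $H$ is finite and $\pi\Rightarrow e$ is a prediction, then every
occurrence of an instance of $\pi$ in $H\bot$ is followed by $e$.
\end{lemma}

\begin{proof}
Each variable of $\pi$ has an occurrence between two symbols, so its value
is a text. The nearest markers to the left of the two copies of $X$ are
$s$ and $t$. In~\eqref{eq:copy}, the nearest markers to the right of the
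two copies of $Y$ are also $s$ and $t$. By Lemma~\ref{lem:marker}, these
values contain no marker. Hence the text between $s$ and $t$ is some
$w_i=ux$, where $x=XeYz$ in~\eqref{eq:copy} and $x=X$
in~\eqref{eq:append}. After $t$, the history continues with
$w_{i+1}s=xvs$. This begins with $Xe$ in the first case and with $Xye$ in
the second.\qed
\end{proof}

\begin{lemma}\label{lem:complete}
Let $Ge$ be a prefix of $H$, where $G$ is a text beginning with
$\#w_0\$$ and $e$ is a symbol. Then $G$ ends with an instance of $\pi$ for
some prediction $\pi\Rightarrow e$.
\end{lemma}

\begin{proof}
This occurrence of $e$ lies in $w_{i+1}s_{i+2}$ for some $i\ge0$. Put
$s=s_i=s_{i+2}$ and $t=s_{i+1}$, and write $w_i=ux$ and $w_{i+1}=xv$ for a
rule $u\to v$. If $e$ lies in $vs$, use~\eqref{eq:append} with $X=x$.

Otherwise $x=Xe\rho$ for some $X,\rho\in A^*$ such that $G$ ends with
$s\,uXe\rho\,t\,X$. If $\rho\in F$, use~\eqref{eq:copy} with $Y=\epsilon$
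and $z=\rho$. If $\rho\notin F$, then $i\ge1$, because $\rho$ is a suffix
of $w_i$. Write $w_{i-1}=u'x'$ and $w_i=x'v'$ for a rule $u'\to v'$. As
$\rho$ is not a suffix of $v'$, we have $\rho=Yv'$ with $Y$ a suffix of
$x'$. So $Y$ also stands just before $s_i$, and~\eqref{eq:copy} applies
with $z=v'$.\qed
\end{proof}

\subsection{The Refined Theorem}

\begin{theorem}\label{thm:two}
For every finite alphabet $\Sigma$ with at least two letters, validity is
undecidable for positive $\forall\exists$ sentences that have one
universal variable and at most two occurrences of each variable.
\end{theorem}

\begin{proof}
Given a tag system and a word $w_0$, let $\beta_1,\ldots,\beta_m$ list the
terms $\pi\bar e$, where $\pi\Rightarrow e$ is a prediction and
$\bar e\in\Sigma^*$ has the same length as $e$ but differs from it. Write
$W$ for the term $\#w_0\$\,S\bot$. We claim that the sentence
\begin{equation}\label{eq:four}
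  \forall S\ \exists U,X,Y,V\ \bigvee_{j=1}^{m} W=U\,\beta_j(X,Y)\,V
\end{equation}
is valid if and only if the tag system does not halt.

If it halts, choose $S$ with $W=H\bot$. By Lemma~\ref{lem:sound}, no
disjunct can be satisfied.

If it does not halt, let $S$ be any string. Let $G$ be the longest text
that is a prefix of both $H$ and $W$, and let $e$ be the next symbol of
$H$. We have $G\ne W$, since $\bot$ does not occur in $H$. As $G$ ends in
$b$, it stops before the $a$'s of the final $\bot$. So at least
$\len(\bot)-1\ge\len(e)$ letters of $W$ remain, and $W=G\bar eV$ with
$\len(\bar e)=\len(e)$. The choice of $G$ gives $\bar e\ne e$. By
Lemma~\ref{lem:complete}, $G\bar e$ ends with an instance of some
$\beta_j$. This proves the claim.

Finally, give each disjunct its own variables $X_j,Y_j,Z_j$, and form
\begin{equation}\label{eq:twice}
  \forall S\ \exists U,V,\bar X,\bar Y,\bar Z\
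  \Bigl(\,W=U\,Z_1\cdots Z_m\,V\ \wedge\
  \bigvee_{j=1}^{m} Z_j=\beta_j(X_j,Y_j)\Bigr).
\end{equation}
Both \eqref{eq:four} and \eqref{eq:twice} say that, for every $S$, some
$\beta_j$ has an instance inside $W$. (To satisfy~\eqref{eq:twice}, let
$Z_j$ be that instance and let the other $Z_k$ be empty.) So they are
equivalent, and no variable occurs more than twice
in~\eqref{eq:twice}.\qed
\end{proof}

\noindent{\bf Bounding the Existential Quantifiers:} The witnesses
in~\eqref{eq:four} are hardly longer than $S$, and the excess can be moved
into the constants.

\begin{corollary}
For every finite alphabet $\Sigma$ with at least two letters, validity is
undecidable for sentences of the form
\[
  \forall S\ \exists T_1,\ldots,T_4\
  \Bigl(\,\bigwedge_{k=1}^{4}\len(T_k)\le\len(S)\ \wedge\ \theta\Bigr),
\]
where $\theta$ is a disjunction of word equations.
\end{corollary}

\begin{proof}
Let $n=\len(\#w_0\$\bot)$. The witnesses in~\eqref{eq:four} can be taken
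to be substrings of $W$. Each is then of the form $Th$ with
$\len(T)\le\len(S)$ and $\len(h)\le n$. Substitute $T_1h_1,\ldots,T_4h_4$
for $U,X,Y,V$ in the equations of~\eqref{eq:four}, and let $\theta$ be the
disjunction over all $j$ and all constants $h_1,\ldots,h_4$ of length at
most $n$. The resulting sentence is equivalent to~\eqref{eq:four}.\qed
\end{proof}

\section{Related Work}
\label{sec:related}

Theorem~\ref{thm:main} is due to Marchenkov~\cite{marchenkov}.
Durnev~\cite{durnev} proved it with one universal and three existential
variables. We do not match that count: the sentence of
Theorem~\ref{thm:main} has six existential variables, and~\eqref{eq:four}
has four. We know these two proofs only through later accounts.

Ganesh et al.~\cite{gmsr} offer their reduction as a simplification of
Durnev's, and it is our main point of comparison. It rests on the
simulation of Turing machines by two-counter machines, and on commutation
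equations such as $Ub=bU$ that keep a variable inside one counter. It also
uses tests for the first configuration, the last configuration and the
format, a step that removes negations, and an alphabet that depends on the
machine. Section~\ref{sec:main} needs none of these. Moreover, the
transition clause printed in~\cite{gmsr} does not force the two substrings
that it compares to be configurations, so further conditions have to be
supplied there. In our proof that is the job of Lemma~\ref{lem:marker}.

A second line of work concerns patterns. Kucherov and
Rusinowitch~\cite{kr} showed, by simulating counter machines, that it is
undecidable whether every instance of a term contains an instance of one
of finitely many given terms. Sentence~\eqref{eq:four} has exactly this
form, which makes theirs the closest earlier result to
Section~\ref{sec:two}. Inclusion of pattern languages was proved
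undecidable by Jiang et al.~\cite{jssy}, and over fixed alphabets by
Freydenberger and Reidenbach~\cite{fr}. Theorem~\ref{thm:main} follows at
once from the latter result, as Day et al.~\cite{day} observe, but the
work is then done by the much longer counter machine simulation behind it.
Freydenberger and Peterfreund~\cite{fp} describe the invalid computations
of a variant of Turing machines in a related logic, with separate formulas
for structural and behavioral errors. Recently, Gambhir~\cite{gambhir},
among others, announced that satisfiability of word equations with length
constraints is undecidable. That result concerns a richer language, and we
do not use it.

Several of our ingredients are standard. Describing the strings that are
not halting computations goes back to Hartmanis~\cite{hartmanis}. The code
$ba^ib$ and the expression of a mismatch by two equations are folklore,
and alternating separators are familiar from reductions to Post's
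correspondence problem. Selecting one disjunct by erasing the other
variables, as in~\eqref{eq:twice}, resembles a device of~\cite{jssy}. What
we have not seen before is the use of a repeated variable and alternating
markers to confine the variable to one configuration, together with the
two reductions that result.

\end{document}
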